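# Privacy Budgeting with Access Limits: A Phase Transition at U/L = e

Claude

*Autonomous unpublished manuscript*

***Abstract*—A private machine learning platform must decide online which datablocks serve which queries. In the model of Li, Xiang, Zhou and Peng, datablocks arrive with individual privacy budgets, each query may access a limited number of them, and significance per unit of privacy cost lies in $[L,U]$. Without access limits, the best competitive ratio is $1+\ln(U/L)$. We ask whether the limits cost anything. For divisible queries with exactly known significance, we prove that this ratio is attainable if and only if $U=L$ or $U/L\ge e$. The same holds for randomized assignment of whole queries as their relative cost tends to zero. Our algorithm splits each budget into two accounts, one of which ignores significance. For $1<U/L<e$, inputs with unequal budgets force a strictly larger ratio on every algorithm, but the excess is below $1/8$.**

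***Index Terms*—Privacy budget, online algorithm, multiple knapsack, competitive ratio**

## I. Introduction

Every differentially-private training run uses up part of the privacy budget of its data. Li, Xiang, Zhou and Peng [1] model the resulting allocation task as an online problem. Datablocks and queries arrive over time, each pair has a significance, and the platform maximizes the total significance of the accesses it grants. To keep one query from taking too much, query $Q_j$ may access at most $c_j$ datablocks.

These access limits are the only constraints that couple the datablocks. Without them, each block is a separate online knapsack. If significance per unit cost lies in $[L,U]$, the optimal competitive ratio is then $1+\ln(U/L)$ [2], [3].

Theorem 4 of [1] states this ratio for the full problem, but its proof does not cover binding limits. It assumes that a query not served by a block fell below that block's threshold, whereas the query may have used its accesses elsewhere. For example, take $m$ fresh blocks and one query with $c_j=1$, worth $U$ per unit cost on one block and $L$ on the others. Algorithm 2 of [1] picks a uniformly random block, so its ratio tends to $U/L$ as $m$ grows.

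This raises a question about the problem itself: *do access limits make online privacy budgeting harder?* The answer depends on the range of significance, and the harder case is the narrow one. Our contributions are the following.

- **For $U/L\ge e$, the limits are free.** We attain $1+\ln(U/L)$ for any limits, any budgets and any growth of the database.
- **For $1<U/L<e$, they are not.** The optimal ratio is strictly larger than $1+\ln(U/L)$, though by less than $1/8$. The lower bound uses blocks with unequal budgets.
- **The loss requires a mixture of limits in our construction.** It uses only single-access and unlimited queries, and either kind alone admits $1+\ln(U/L)$ for every $U/L$.

The results are exact for divisible queries, and hold for randomized assignment of whole queries in the limit of small costs. Like the competitive analysis in [1], ours treats significance as exactly known and does not model the noise of private comparisons.

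## II. Related Work

### A. Scheduling Privacy Budgets

Sage [7] accounts for privacy separately on each block of a growing database. PrivateKube [8] and DPack [9] schedule these budgets for fairness and efficiency, with tasks that specify the blocks they need. More recent work studies the reuse of released answers [10] and online allocation that protects the requesters [11]. We follow [1], where the platform chooses the blocks.

### B. Online Allocation with Bounded Values

Write $\theta=U/L$ and $C=1+\ln\theta$. Zhou, Chakrabarty and Lukose [2] obtain the optimal ratio $C$ for a knapsack with small items. The rising-price argument for optimality goes back to one-way trading [3].

The closest results concern several knapsacks with rate limits. For knapsack-dependent values, Sun *et al.* [4] obtain the ratio $\alpha$ solving
$$\alpha-1-\frac1{\alpha-1}=\ln\frac{\alpha\theta-1}{\alpha-1}.$$
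Lin *et al.* [5] obtain $C$ when there are at most $C$ knapsacks, and $1/(1-e^{-1/C})$ in general. At $\theta=e$, the two general bounds are about $2.84$ and $2.54$, while ours is the optimal $2$. For the problem of [1] with arbitrarily many blocks, our bound is below both for every $\theta$.

Those models are broader, since they allow concave values and forbidden pairs. With forbidden pairs the ratio is at least $e/(e-1)$ even at $\theta=1$, and Ma and Simchi-Levi [6] give tight value-dependent ratios for single-access requests. In [1], a query can use every block that has arrived, and we exploit this.

Our algorithm combines two known rules. One is the largest-remainder rule of Ryser [12]. The other is the threshold rule of [2], [4], which we analyze in the primal-dual style of [13]. The new parts are their combination and the lower bound showing that its range of optimality cannot be extended.

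## III. Preliminaries

### A. Budgets and Composition

Mechanisms with privacy parameters $\epsilon_1,\epsilon_2,\dots$ run on one block are together $\sum_j\epsilon_j$-differentially private, and disjoint blocks are accounted separately [14]. Each block therefore imposes one linear constraint. The cost of an access below is its total charge, including any comparison fee.

### B. Online Algorithms

An online algorithm assigns each query irrevocably on arrival. It is *$R$-competitive* if $R\cdot\mathbb E[ALG]\ge OPT$ on every finite input fixed in advance. The input may end at any time, so this inequality must hold after every query.

## IV. Formulation and Main Result

### A. Problem Formulation

Datablock $D_i$ arrives with budget $B_i>0$. Query $Q_j$ arrives with cost $\epsilon_j>0$ and an integer limit $c_j\ge1$. It has significance $p_{ij}$ for each block in the set $I_j$ of blocks that have arrived. Problem (5) of [1] is to choose $x_{ij}\in\{0,1\}$, for $i\in I_j$, so as to
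$$\max\sum_{i,j}p_{ij}x_{ij}\quad\text{s.t.}\quad\sum_j\epsilon_jx_{ij}\le B_i,\qquad\sum_ix_{ij}\le c_j.\tag{1}$$
We use the two assumptions of [1], scaled so that $L=1$.

**Assumption 1.** *For a small $\delta>0$, we have $\epsilon_j\le\delta B_i$ for all $i\in I_j$.*

**Assumption 2.** *Every density $v_{ij}=p_{ij}/\epsilon_j$ lies in the known range $[1,\theta]$.*

In the *divisible* problem we drop Assumption 1. Query $Q_j$ takes an amount $y_{ij}$ of budget from $D_i$ and earns $v_{ij}y_{ij}$. We require $\sum_jy_{ij}\le B_i$, and the vector $(y_{ij})_i$ must lie in
$$P_j=\Big\{y\in\mathbb R^{I_j}:\ 0\le y_i\le\epsilon_j,\ \ \sum_iy_i\le c_j\epsilon_j\Big\}.$$
Let $R(\theta)$ be the infimum of the competitive ratios attainable for this problem. A randomized allocation can be replaced by its expectation, so it suffices to consider deterministic algorithms.

**Theorem 1.** *If $\theta=1$ or $\theta\ge e$, then $R(\theta)=1+\ln\theta$, and this ratio is attained. If $1<\theta<e$, then*
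$$1+\ln\theta\ <\ R(\theta)\ \le\ \min\Big\{\theta,\ 1+\frac{1-1/\theta}{1-1/e}\Big\}\ <\ 1+\ln\theta+\frac18 .$$

Sections V and VI prove the upper bounds, and Section VII proves the lower bounds.

### B. Whole and Divisible Queries

Let $R_\delta(\theta)$ be the corresponding infimum for randomized algorithms for (1) under Assumptions 1 and 2. Standard rounding shows that the two problems agree in the limit.

**Lemma 1.** *For $\delta<1/27$, we have $R(\theta)\le R_\delta(\theta)\le R(\theta)/(1-3\delta^{1/3})$.*

*Proof.* Take a feasible divisible allocation $y$ and put $\beta=\delta+\delta^{1/3}$. The polytope $P_j/\epsilon_j$ has integral vertices. We can therefore sample at most $c_j$ blocks for $Q_j$, with marginals $(1-\beta)y_{ij}/\epsilon_j$, independently of other queries. Grant each sampled access if it fits.

The load sampled on $D_i$ by earlier queries has mean at most $(1-\beta)B_i$ and variance at most $\delta B_i^2$. By Chebyshev's inequality, it exceeds $(1-\delta)B_i$ with probability at most $\delta^{1/3}$. This online rounding thus keeps at least a fraction $(1-\beta)(1-\delta^{1/3})\ge1-3\delta^{1/3}$ of the value in expectation, which proves the upper bound.

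Conversely, cut each divisible query into equal queries with the same densities and limit, small enough to satisfy Assumption 1 with some $\delta'\le\delta$. The expected allocation of an algorithm for (1) is then an online divisible allocation for the original input. By the rounding above, the optimum of (1) is at least $1-3\delta'^{1/3}$ times the divisible optimum. Let $\delta'\to0$. □

From now on all queries are divisible.

## V. Uniform Significance: An Ideal Case

When $\theta=1$, the goal is to spend as much budget as possible. Queries with large limits need many non-empty blocks, so we draw from the blocks with the most budget left.

> **Algorithm 1: Leveling**
>
> **Input:** Query $Q_j$ and remaining budgets $r_i$, where $r_i=B_i$ when $D_i$ arrives.
>
> **Output:** An allocation in $P_j$.
>
> 1. Find the least $\tau\ge0$ with $\sum_{i\in I_j}\min\{\epsilon_j,(r_i-\tau)_+\}\le c_j\epsilon_j$.
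> 2. Set $y_{ij}=\min\{\epsilon_j,(r_i-\tau)_+\}$ and subtract it from $r_i$.

The rule is classical [12]. We include a proof that covers a growing database.

**Lemma 2.** *On every input, Alg. 1 maximizes $\sum_{i,j}y_{ij}$ among all feasible offline allocations.*

*Proof.* Let $E$ be the set of blocks that are exhausted at the end. Each query applies the same nondecreasing map to all remaining budgets, so an inequality $r_k\le r_i$ persists once it holds. Hence $r_i<r_k$ whenever $i\in E$ and $k\notin E$ are both present.

We claim that each $Q_j$ takes from the blocks outside $E$ the largest amount that $P_j$ allows. This is clear if $y_{kj}=\epsilon_j$ for all $k\in I_j\setminus E$. Otherwise some such $k$ has $0<r_k\le\tau$ after the query. Then $\tau>0$, so the query takes $c_j\epsilon_j$ in total. Every present $i\in E$ has $r_i<r_k\le\tau$ after the query, which forces $y_{ij}=0$. This proves the claim.

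No allocation can therefore take more outside $E$, and none can take more than the full budgets inside $E$. □

All densities lie in $[1,\theta]$, so Alg. 1 is $\theta$-competitive. In particular, $R(1)=1$.

## VI. Budgeting with Two Accounts

### A. An Online Algorithm

We divide every budget and every query between two accounts in the proportion $1:\omega$. The *base account* runs Alg. 1 and matches the first unit of density that the optimum earns. The *premium account* uses a threshold and matches the excess $v_{ij}-1$.

The premium account keeps a level $z_i$ for each block, equal to $0$ on arrival. Given a continuous nondecreasing function $T$ on $[0,\infty)$, a *threshold step of weight $\omega$* chooses
$$(y_{ij})_i\in\arg\max_{y\in\omega P_j}\ \sum_i\Big(v_{ij}y_i-B_i\int_{z_i}^{z_i+y_i/B_i}T(z)\,dz\Big)\tag{2}$$
and adds $y_{ij}/B_i$ to $z_i$. We use
$$\begin{aligned}\omega&=\ln\theta,& T(z)&=e^z&&\text{if }\theta\ge e,\\ \omega&=\frac{1-1/\theta}{1-1/e},& T(z)&=\theta-\omega\theta\big(1-e^{z/\omega-1}\big)&&\text{if }1<\theta<e.\end{aligned}\tag{3}$$
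In both cases $T$ is strictly increasing, with $T(0)=1$ and $T(\omega)=\theta$.

> **Algorithm 2: Two-Account Budgeting**
>
> **Input:** Arriving blocks and queries, and $\omega,T$ from (3).
>
> **Output:** An allocation for each query.
>
> 1. When $D_i$ arrives, set $r_i=B_i$ and $z_i=0$.
> 2. When $Q_j$ arrives, obtain $y^{\rm base}_j$ from Alg. 1, updating only the $r_i$.
> 3. Obtain $y^{\rm prem}_j$ from (2), updating only the $z_i$.
> 4. Allocate $(y^{\rm base}_j+y^{\rm prem}_j)/(1+\omega)$.

### B. Proofs

Let $T_{ij}$ be the value of $T(z_i)$ just after $Q_j$, and define the surplus
$$S_j=\max_{y\in P_j}\sum_i(v_{ij}-T_{ij})y_i\ \ge0 .$$

**Lemma 3.** *In a threshold step of weight $\omega$, we have $\sum_i(v_{ij}-T_{ij})y_{ij}=\omega S_j$. Moreover, $y_{ij}>0$ implies $v_{ij}\ge T_{ij}$.*

*Proof.* The objective in (2) is concave and differentiable, and its gradient at the chosen point is $(v_{ij}-T_{ij})_i$. By first-order optimality, the chosen point maximizes the linear function with these coefficients over $\omega P_j$. This gives the first statement. The second follows because lowering a coordinate to zero preserves membership in $\omega P_j$. □

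**Theorem 2.** *Alg. 2 is feasible and $(1+\omega)$-competitive.*

*Proof.* By Lemma 3, $T(z_i)\le\theta$ at all times, so $z_i\le\omega$. The two accounts thus take at most $(1+\omega)B_i$ from $D_i$. Their allocations to $Q_j$ add up to a point of $(1+\omega)P_j$. Hence the output is feasible.

We next check that
$$v\ \ge\ T'(z)+\frac{v-T(z)}{\omega}\qquad\text{whenever }T(z)\le v\le\theta.\tag{4}$$
If $\theta\ge e$, this holds because $T'=T$ and $\omega\ge1$. If $\theta<e$, then $\omega<1$, so $v-(v-T(z))/\omega$ decreases in $v$. At $v=\theta$ it equals $\theta e^{z/\omega-1}=T'(z)$.

Every level $z$ that $Q_j$ crosses in $D_i$ satisfies $T(z)\le T_{ij}\le v_{ij}$. So (4) gives $v_{ij}\ge T'(z)+(v_{ij}-T_{ij})/\omega$. Multiply by $B_i$, integrate over the crossed levels, and sum over $i$ and $j$. With $z_i$ now denoting final levels, Lemma 3 yields
$$\sum_{i,j}v_{ij}y^{\rm prem}_{ij}\ \ge\ \sum_iB_i\big(T(z_i)-1\big)+\sum_jS_j.\tag{5}$$

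For an optimal allocation $y^*$, write
$$OPT=\sum_{i,j}y^*_{ij}+\sum_{i,j}(T_{ij}-1)y^*_{ij}+\sum_{i,j}(v_{ij}-T_{ij})y^*_{ij}.$$
By Lemma 2 and $v_{ij}\ge1$, the first sum is at most the value of the base account. The other two sums are bounded by the two terms on the right of (5). Therefore $OPT\le(1+\omega)ALG$. □

This gives the upper bounds on $R(\theta)$ in Theorem 1. For its last inequality, put $\theta_0=e/(e-1)$. The function $\theta-1-\ln\theta$ increases on $[1,\theta_0]$, and $(1-1/\theta)/(1-1/e)-\ln\theta$ decreases on $[\theta_0,e]$. Both equal $0.1233\ldots$ at $\theta_0$.

### C. Single-Access Queries

If every query may access only one block, a single account suffices.

**Theorem 3.** *If $c_j=1$ for all $j$, the ratio $C=1+\ln\theta$ is attained for every $\theta\ge1$.*

*Proof.* Use threshold steps of weight $C$ with $T(z)=\max\{1,e^{z-1}\}$. Among the maximizers of (2), choose one with the largest total, and allocate $y/C$. Lemma 3 gives $z_i\le C$, so this is feasible. It also gives
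$$C\cdot ALG\ \ge\ \sum_jS_j+\sum_iB_i\int_0^{z_i}T.\tag{6}$$

Let $Q_t$ be the last query with $\sum_iy_{it}<C\epsilon_t$. If there is none, put $t=0$ and $I_0=\emptyset$. Just after $Q_t$, each $i\in I_t$ has a level $z_i^0\ge1$, since otherwise the query could take more without lowering the objective in (2). Put $z_i^0=0$ for the other blocks, and define
$$\alpha_i=\max\Big\{\int_0^{z_i^0}T,\ \ T(z_i)-1\Big\}.$$

Note that $\int_0^zT=T(z)$ for $z\ge1$. Thus $T_{ij}\le\alpha_i$ for $j\le t$, and $T_{ij}\le\alpha_i+1$ for $j>t$. Since $\sum_iy^*_{ij}\le\epsilon_j$,
$$OPT\le\sum_jS_j+\sum_iB_i\alpha_i+\sum_{j>t}\epsilon_j=\sum_jS_j+\sum_iB_i\Big(\alpha_i+\frac{z_i-z_i^0}{C}\Big).$$

Each bracket is at most $\int_0^{z_i}T$. If $\alpha_i$ equals the first term of the maximum, this follows from $T\ge1\ge1/C$. Otherwise $z_i>1$, and it follows from $z_i\le C$. Comparing with (6) finishes the proof. □

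If no limit binds, the blocks are independent, and Theorem 3 applies to each block separately.

## VII. A Lower Bound for Narrow Ranges

Alg. 2 attains $C$ when its total weight $1+\ln\theta$ leaves at least one unit for each account. We now show that every algorithm needs these two units.

We first make the algorithm use up its slack on many small blocks. We then send one single-access query that prefers these blocks to a large one. One continuation requires the query to be served by the large block, and another requires it to be served by the small blocks. The algorithm can cover a shortfall for a while by spending budget at density $1$, but the adversary makes this debt grow geometrically.

### A. Rising Densities

Multiply all allocations of an $R$-competitive algorithm by $R$. Then $D_i$ has capacity $RB_i$, query $Q_j$ receives a vector in $RP_j$, and the value $V$ earned satisfies $V\ge OPT$ after every query. All amounts below are in these units. The notation $o(1)$ refers to $N\to\infty$.

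**Lemma 4.** *Let $t_0<\dots<t_N$ be equally spaced in $[1,\theta]$. Let $V_k=\Gamma+\mu t_k+\sigma_k$, where $\Gamma$ and $\mu$ do not depend on $k$ and $\mu$ is bounded. Then, uniformly in $l\le N$,*
$$\sum_{k=1}^l\frac{V_k-V_{k-1}}{t_k}=\mu\ln\frac{t_l}{t_0}+\frac{\sigma_l}{t_l}-\frac{\sigma_0}{t_0}+\sum_{k=0}^{l-1}\sigma_k\Big(\frac1{t_k}-\frac1{t_{k+1}}\Big)+o(1).\tag{7}$$

*Proof.* Sum the terms in $\sigma$ by parts, and use $\sum_{k=1}^l(t_k-t_{k-1})/t_k=\ln(t_l/t_0)+O(1/N)$. □

If the $k$-th query has densities at most $t_k$, the left side of (7) is at most the budget spent on queries $1,\dots,l$.

In particular, let $t_0=1$, $t_N=\theta$ and $\gamma\ge0$. Suppose that, for every $k$, a block has earned $V_k\ge t_k+\gamma$ by step $k$, using densities at most $t_k$. Then its spending is at least
$$V_0+\sum_{k=1}^N\frac{V_k-V_{k-1}}{t_k}\ \ge\ 1+\ln\theta+\gamma-o(1).\tag{8}$$
With one unit block, unit-cost queries and $\gamma=0$, this recovers the known bound $R(\theta)\ge C$ [2], [3].

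### B. Proof of the Strict Gap

**Theorem 4.** *If $1<\theta<e$, then $R(\theta)>1+\ln\theta$. This holds even if all blocks, with unequal budgets, are present from the start, and every query either has limit $1$ or may access all blocks.*

*Proof.* We first fix constants that depend only on $\theta$. Choose $a\in(\sqrt\theta,\theta)$ such that $\eta=\theta-a$ is less than $1-\ln\theta$. This is where we use $\theta<e$. Put
$$\bar g=\frac{\ln\theta}{1-\eta}<1,\qquad\gamma=\frac{(1-\bar g)\eta}{2},\qquad h=\frac{\gamma}{2\theta}.$$
Note that $a+h<\theta$. Choose $\xi>0$ with $1/\xi$ an integer, and then an integer $M$, such that
$$\xi\le\min\Big\{\frac12,\ \frac a\theta-\frac1a,\ \frac{h^2}{2\theta^2}\Big\},\qquad\Big(\frac{a+1}2\Big)^M\frac h2>1.\tag{9}$$
Let $n=\xi^{-M}$.

Suppose that for every $N$ some deterministic algorithm has ratio $R=C+1/N$. We derive a contradiction for large $N$.

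There is one large block $D_0$ of budget $1$. There are also $n$ *groups*, each consisting of $N^2$ blocks of budget $N^{-2}$. A *thin query* has cost $N^{-2}$ and may access all blocks, so offline it can fill any set of groups.

A *ramp* on a set $H$ of groups, from $t_0$ to $t_N$, consists of $N$ thin queries. The $k$-th has density $t_k=t_0+k(t_N-t_0)/N$ on $H$ and density $1$ elsewhere. Every input below has $O(N)$ thin queries. Together they take only $o(1)$ budget and value from $D_0$.

Let $\rho$ denote the algorithm's total remaining capacity on all groups.

**Step 1: the common prefix.** Send a thin query of density $1$ everywhere, followed by a ramp on all groups from $1$ to $a$. At density $t_k$ we have $OPT\ge nt_k$. By (7) with $\mu=n$, the algorithm spends at least $n\ln a+V/a-o(1)$, including its spending on the first query. The groups began with capacity $nR$, so
$$V+a\rho\le A+o(1),\qquad\text{where }A=an\big(1+\ln(\theta/a)\big).\tag{10}$$

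Now send the *special query*. It has cost $1$, limit $1$, density $\theta$ on all groups and density $1$ on $D_0$. Suppose it takes $g$ from the groups and $w$ from $D_0$. Then $g+w\le R$, and $V+a\rho$ increases by $\eta g+w$.

**Step 2: the first continuation bounds $g$.** Continue with a ramp on all groups from $a$ to $\theta$. Serving the special query from $D_0$ shows that $OPT\ge1+nt_k$. Applying (7), with $V$ and $\rho$ measured at the start of this ramp, gives
$$\rho\ \ge\ n\ln(\theta/a)-\frac{V-1-na}{a}-o(1).$$
Equivalently, $V+a\rho\ge A+1-o(1)$. By Step 1, $\eta g+w\ge1-o(1)$. Subtracting this from $g+w\le R$ yields
$$g\le\bar g+o(1).\tag{11}$$
The algorithm chose $g$ before seeing the continuation. We discard the continuation and return to the end of Step 1.

**Step 3: the second continuation creates a debt.** Send unit-cost queries of limit $1$, with density $1$ on the groups and densities $1+k(\theta-1)/N$, for $k=0,\dots,N$, on $D_0$.

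The capacity of $D_0$ is only $R$. By (8), for large $N$ one of these queries, of density $s$ say, leaves the total value earned on $D_0$ below $s+\gamma$. Stop after that query. Spending on groups at density $1$ cannot increase $V+a\rho$. So (10) and (11) give
$$V+a\rho\ \le\ A+\eta\bar g+s+\gamma+o(1)\ =\ A+s+\eta-\gamma+o(1).\tag{12}$$

For a nonempty set $G$ of groups, say that the input is in *position* $(G,b)$ if thin queries have offered density $b$ to every group in $G$ and density $\theta$ to every other group. Offline, we can fill $D_0$ at density $s$, one group of $G$ with the special query, and the remaining groups with thin queries. Hence the algorithm's *lead*
$$\sigma=V-\big[s+\theta(n-|G|+1)+b(|G|-1)\big]$$
is nonnegative. Define its *debt* as
$$d=|G|\ln(\theta/b)-\rho-\sigma/b.\tag{13}$$
At present $G$ contains all groups and $b=a$. By (12), $d\ge\gamma/a-o(1)$, which exceeds $2h$ for large $N$.

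**Step 4: finding a moment with a bounded lead.** Consider a further ramp on all groups from $a$ to $\theta$. Let $d_l$ and $\sigma_l$ be the debt and lead after $l$ of its queries. Equation (7) with $\mu=n-1$ gives
$$d_l\ \ge\ d_0-\ln\frac{t_l}{a}+\sum_{k<l}\sigma_k\Big(\frac1{t_k}-\frac1{t_{k+1}}\Big)-o(1).\tag{14}$$

By (13), $d_N\le0$. Since $d_0>0$ and $\ln(\theta/a)<1$, the sum in (14) for $l=N$ is at most $1$ for large $N$. The weights $1/t_k-1/t_{k+1}$ with $t_k\le a+h$ add up to at least $1/a-1/(a+h)\ge h/\theta^2$. So some $l$ has $t_l\le a+h$ and $\sigma_l\le\theta^2/h$.

Cut the ramp at this $l$ and put $b=t_l$. The algorithm is online, so its decisions up to this point are unchanged. By (14), $d_l\ge h-o(1)$. By (9),
$$d-\xi\sigma\ \ge\ h/2-o(1).\tag{15}$$

**Step 5: compounding the debt.** Put $\kappa=\ln(\theta/b)$ and repeat the following round $M$ times. In position $(G,b)$, let $G'$ consist of the $\xi|G|$ groups of $G$ with the most remaining capacity. Send a ramp on $H=G\setminus G'$ from $b$ to $\theta$. The new position is $(G',b)$, and we mark its quantities with primes.

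Suppose the algorithm spends $u$ on $H$ and $f$ on all other groups during the round. By the choice of $G'$, we have $u\le(1-\xi)\rho$. Therefore
$$\phi:=|H|\kappa-u-\frac\sigma b\ \ge\ (1-\xi)d-\frac{\xi\sigma}{b}.\tag{16}$$

Offline, the special query can stay in a group of $G'$. The offline value used to define $\sigma$ thus rises at rate $|H|$ with the density of the ramp, and the algorithm's lead over it stays nonnegative. The amount $f$ is spent at density $1$, so it contributes at most $f/b$ to the left side of (7). With $\mu=|H|$, we obtain
$$u+\frac fb\ \ge\ |H|\kappa+\frac{\sigma'}\theta-\frac\sigma b-o(1).$$
That is, $f\ge b\phi+b\sigma'/\theta-o(1)$. Since $\rho'=\rho-u-f$, definition (13) gives
$$d'=d-\phi+f-\frac{\sigma'}b\ \ge\ d+(b-1)\phi+\Big(\frac b\theta-\frac1b\Big)\sigma'-o(1).$$

The coefficient of $\sigma'$ is at least $\xi$, by (9) and $b\ge a$. Put $q=1+(b-1)(1-\xi)$, so that $(a+1)/2\le q\le\theta$. Using (16) and $\sigma,\sigma'\ge0$, we get
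$$d'-\xi\sigma'\ \ge\ qd-\xi\sigma-o(1)\ \ge\ q\,(d-\xi\sigma)-o(1).$$

The number of rounds does not depend on $N$. After $M$ rounds, (9) and (15) therefore give $d-\xi\sigma>1$ for large $N$. But now $|G|=1$, so (13) gives $d\le\kappa<1$. This is a contradiction. □

Theorem 4 completes the proof of Theorem 1. By Lemma 1, the strict gap also holds for randomized assignment of whole queries, however small their costs are.

## VIII. Conclusion

For divisible queries, and for whole queries in the small-cost limit, access limits leave the optimal ratio $1+\ln(U/L)$ unchanged exactly when $U=L$ or $U/L\ge e$. Between these cases they raise it by a positive amount below $1/8$.

Two questions remain for $1<U/L<e$. We have not determined the exact ratio there, and the gap certified by our proof is very small. Our lower bound also uses unequal budgets, so it does not settle the case where all blocks have the same budget.
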